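# Optimal rates in sample size, ambient dimension and mixing speed for over-parametrized deep neural networks learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from polynomially $\beta$-mixing data with design on a $d^*$-dimensional subset of $\mathbb R^d$, where $d$ may grow arbitrarily with the sample size $n$. The estimate is a deep logistic network whose weights are all trained by gradient descent. For every $d$, it needs only $n^8$ parallel subnetworks of fixed depth and width and $O(n^2)$ steps. For $p$-smooth regression functions and fixed $d$, its expected $L_2$ error is $O(n^{-2p/(2p+d^*)})$, with no additional factor. We determine how the error depends on $d$, on the mixing exponent and on the number of moments of the response. A lower bound shows that these dependencies are essentially optimal on Lipschitz-manifolds. On smooth manifolds the error bound does not depend on $d$.

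*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Ambient dimension, deep neural networks, dependent data, gradient descent, minimax rate, over-parametrization.

## 1 Introduction

Deep networks are routinely fitted by gradient descent to images, text and other data with very many coordinates and with serial dependence. Nonparametric regression offers a framework for asking what this procedure can achieve. One observes copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of an $\mathbb R^d\times\mathbb R$-valued vector $(X,Y)$. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by

$$\mathcal R(m_n)=\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

For independent data and smoothness $p$, the best possible order is $n^{-2p/(2p+d)}$ (Stone (1982)).

Kohler, Krzyżak and Molinero Römer (2026a, Theorem 1) proved that an over-parametrized deep network trained by gradient descent satisfies

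$$\mathcal R(m_n)\le c(\epsilon)\, n^{-\frac{2p}{2p+d^*}+\epsilon}\qquad(\epsilon>0).\tag{1}$$

They assume that the data are exponentially $\beta$-mixing and that $Y$ is subgaussian. The design lies in a bounded set ($d^*=d$) or in a $d^*$-dimensional Lipschitz-manifold, that is, a compact set covered by finitely many relatively open bi-Lipschitz images of $(0,1)^{d^*}$.

The exponent in (1) is free of $d$, but the constant depends on $d$ in an unspecified way. Moreover, for $d\ge2$ both the network size and the number of steps exceed $n^{24(p+d)^4}$. To follow the role of $d$, we measure smoothness and dimension in rotation invariant terms.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $s\in(0,1]$. Write $\nabla^lf(x)\in\mathbb R^{d^l}$ for the array of all partial derivatives of order $l$. A function $f$ is *Euclidean $(p,C)$-smooth* on a convex set if, for all $x,z$ in that set,

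$$\|\nabla^lf(x)\|\le C\quad(1\le l\le q),\qquad\|\nabla^qf(x)-\nabla^qf(z)\|\le C\|x-z\|^s.$$

For fixed $d$, every function that is $(p,C)$-smooth in the usual coordinatewise sense has this property on each ball, with another constant.

**Definition 2.** A compact set $\mathcal M\subseteq\{x:\|x\|\le B\}$ is *$(d^*,B)$-regular* if every $\delta$-separated set $\mathcal Z\subseteq\mathcal M$ satisfies:

**a)** $|\mathcal Z|\le B\delta^{-d^*}$, provided $\delta\le1$;

**b)** each ball of radius $u\delta$, $u\ge1$, contains at most $(2u)^B$ points of $\mathcal Z$.

A volume comparison in each chart shows that a Lipschitz-manifold is regular. Here $B$ depends only on $d^*$, the radius, the number of charts and their Lipschitz constants. Every compact set is regular with $d^*=d$ and some $B$.

**Definition 3.** Put $Z_i=(X_i,Y_i)$. The coefficient $\beta_l$ is the supremum over $i$ of the total variation distance between the law of $((Z_1,\dots,Z_i),Z_{i+l})$ and the product of its two marginals.

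This is the coefficient used for (1). Let $p,\gamma>0$, $\mu>2$, $d^*\ge1$, $C\geq1$ and $B\ge8$. We assume:

- **(A1)** $\mathbf E|Y|^\mu\le B$.
- **(A2)** $\operatorname{supp}(X)$ lies in a $(d^*,B)$-regular set $\mathcal M$.
- **(A3)** On $\{\|x\|\le B\}$, $m$ is Euclidean $(p,C)$-smooth and $|m|\le B$.
- **(A4)** Each $(X_i,Y_i)$ has the law of $(X,Y)$.
- **(A5)** $\beta_l\le Bl^{-\gamma}$ for all $l\in\mathbb N$.

Our results are expressed through

$$\tau=\frac1\gamma+\frac2\mu,\qquad\bar p=\min\Big\{p,\frac{d^*}{2\tau}\Big\},\qquad\Gamma(u)=\sum_{i\ge1}\Big(u-\frac{d^*}2-i\Big)_+$$

and

$$\Psi_p(n,d)=\min_{0<u\le p}\Big(\frac{d^{\Gamma(u)}}{n^u}\Big)^{\frac2{2u+d^*}}.$$

We show that no estimate has smaller worst-case error than a multiple of $\Psi_{\bar p}(n,d)$. If $\tau<d^*/(d^*+1)$, gradient descent essentially attains this bound, uniformly in $n$ and $d$. Thus dependence and heavy tails cap the usable smoothness, and this cap determines the powers of both $n$ and $d$. Under the assumptions of (1), our bound is $O(n^{-2p/(2p+d^*)})$.

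We keep the topology, activation function, empirical risk and truncation used for (1). We change the initial law of the input weights, the step size and the number of steps.

### 1.1 Discussion of related results

Kohler (2026) proved (1) for independent data and $d^*=d$. The closest refinement is Kohler, Krzyżak and Molinero Römer (2026b). For independent data near a manifold and pruned networks of depth $L$, they replace $n^\epsilon$ by $(\log n)^{4d^*L+d+3}$. The exponent of their network size again grows with $d$. Zhou et al. (2026) obtain minimax rates for gradient descent under conditions formulated through the neural tangent kernel.

Least squares networks on low-dimensional sets are treated by Kohler, Langer and Reif (2023), Jiao et al. (2023) and Nagler and Langer (2026), without an optimization algorithm. Jiao et al. obtain prefactors polynomial in $d$. Hamm and Steinwart (2021) prove the rate $n^{-2p/(2p+d^*)}(\log n)^{d+1}$ for Gaussian kernel methods. For Lipschitz functions, nearest neighbor rates involve only the intrinsic dimension (Kpotufe (2011)).

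For mixing data, Barrera and Gobet (2021) and Deb and Mukherjee (2024) analyze empirical risk minimizers. The latter paper shows that rich function classes tolerate stronger dependence. The threshold $p=d^*/(2\tau)$ is a phenomenon of the same kind.

Several of our tools are known ones.

- The comparison with a linear model is the lazy training argument of Chizat, Oyallon and Bach (2019). The linear model uses random features (Rahimi and Recht (2008)). We analyze it through the effective dimension (Caponnetto and De Vito (2007)) and early stopping (Yao, Rosasco and Caponnetto (2007)).
- Random scales are familiar from Gaussian process priors (van der Vaart and van Zanten (2009)).
- The approximation combines Whitney's patching of Taylor polynomials, random projections in the spirit of Hunt and Kaloshin (1999), and a Fourier representation as in Barron (1993).
- For dependent data we combine the telescoping of McLeish (1975), the determinant recursion of Lai and Wei (1982) and the matrix supermartingales of Tropp (2011).
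- The cutoff in the lower bound uses the weight function of a polynomial from Hörmander (1983, Section 10.1).

### 1.2 Notation

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and scalar product, also for arrays. We write $\preceq$ for the semidefinite order and $\|v\|_S^2=v^TSv$. The mass of a measure $Q$ is $|Q|$, and $T_\kappa$ is truncation to $[-\kappa,\kappa]$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

Positive constants $c,c'$, the constants in $\asymp$, and the meaning of "large $n$" may depend on $p,d^*,\gamma,\mu,B$ and on the parameters $L,r,c_1,c_2,\varrho$ below. **They never depend on $n$, $d$ or $C$.**

### 1.3 Outline

The estimate is constructed in Section 2. Section 3 states the upper and lower bounds, and Section 4 proves them.

## 2 Definition of the estimate

Let $\sigma(t)=1/(1+e^{-t})$, and fix any $L,r\in\mathbb N$ and $c_1,c_2>0$. A subnetwork with weight vector $\theta$ computes $\phi(x;\theta)=\phi^{(L)}_1(x)$, where for $i=1,\dots,r$ and $l=2,\dots,L$

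$$\phi_i^{(1)}(x)=\sigma\big(\langle w_i^{(0)},x\rangle+w_{i,0}^{(0)}\big),\qquad\phi_i^{(l)}(x)=\sigma\Big(\sum_{j=1}^rw_{i,j}^{(l-1)}\phi_j^{(l-1)}(x)+w_{i,0}^{(l-1)}\Big).$$

The full network is

$$f_{\mathbf w}(x)=\sum_{j=1}^{K_n}a_j\,\phi(x;\theta_j),\qquad\mathbf w=(a_j,\theta_j)_{j\le K_n}.$$

Initially all $a_j$ are zero, and the $\theta_j$ are i.i.d. and independent of the data. In each subnetwork the weights of levels $1,\dots,L-1$, which we call hidden weights, are uniform on $[-c_1,c_1]$. The input weights are

$$w_i^{(0)}=R\,g_i,\qquad w_{i,0}^{(0)}=R\,\Lambda\,u_i,\qquad\Lambda=8\log n.\tag{2}$$

Here $g_i$ is standard normal in $\mathbb R^d$, $u_i$ is uniform on $[-1,1]$, and $\mathbf P\{R=2^j\}=\pi_j$ for $j\in\mathbb N_0$. All these variables are independent. In particular, each subnetwork has its own scale $R$.

With $F_n(\mathbf w)=\frac1n\sum_i|Y_i-f_{\mathbf w}(X_i)|^2$, we train all weights by

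$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac1{2K_n}\nabla_{\mathbf w}F_n(\mathbf w^{(t)})\qquad(t=0,\dots,t_n-1).$$

The estimate is $m_n=T_{\kappa_n}f_{\mathbf w^{(t_n)}}$, where $\kappa_n=c_2\log n$.

It remains to specify $\pi_j$ and $t_n$. For $0<\varrho<\min\{p,\frac14\}$ put

$$D=n\Psi_p(n,d),\quad\delta_i=\min\{1,(d^i/D)^{1/d^*}\},\quad\nu=\max\Big\{p-\frac{d^*}2,\frac12+\varrho\Big\},\quad k=\lfloor\nu\rfloor,\tag{3}$$

$$\Omega(R)=R^{-\nu}\min\{R\delta_0,\sqrt{R\delta_0}\}\prod_{i=1}^k\min\{1,R\delta_i\},\qquad\Omega_*=\max_{R>0}\Omega(R).$$

Let $Z$ be the constant that makes the following $\pi_j$ sum to one, and set

$$\pi_j=Z^{-1}\,2^{j(1-2\nu)}\,\Omega(2^j)^{-\varrho},\qquad t_n=\lceil\Lambda ZD\,\Omega_*^{\varrho-2}\rceil.\tag{4}$$

## 3 Main results

Put $\mathcal L=1+\log\min\{d,n\}$ if $p-d^*/2$ is a positive integer, and $\mathcal L=1$ otherwise.

**Theorem 1.** *Assume (A1)–(A5). Let $n\ge2$, $d\in\mathbb N$ and $n^8\le K_n\le n^B$.*

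**a)** *Assume $\tau<d^*/\max\{2p,d^*+1\}$, and take $\varrho$ so small that*

$$\tau<\vartheta:=\frac{d^*}{\max\{2p,d^*+1\}+4\varrho}.$$

*Then $t_n\le cn^2$ and*

$$\mathcal R(m_n)\le c\,C^2\mathcal L\,\Psi_p(n,d)\le c\,C^2\mathcal L\,d^{\frac{2\Gamma(p)}{2p+d^*}}\,n^{-\frac{2p}{2p+d^*}}.$$

**b)** *In the situation of a), suppose that $\mathcal M$ is covered by at most $B$ sets $\psi([0,1]^{d^*})$. Suppose that each $\psi$ is injective and has continuous partial derivatives of orders $1,\dots,k+1$ with norm at most $B$. If $d$ is replaced by $1$ in (3), then*

$$\mathcal R(m_n)\le c\,C^2\,n^{-\frac{2p}{2p+d^*}}.$$

**c)** *Assume $d^*/(2p)\le\tau<d^*/(d^*+1)$ and let $\epsilon>0$. There is $p'<\bar p$, independent of $n$ and $d$, such that the estimate of a) with $p'$ in place of $p$ satisfies*

$$\mathcal R(m_n)\le c(\epsilon)\,C^2\,n^\epsilon\,\Psi_{\bar p}(n,d).$$

**Theorem 2.** *Let $d^*\in\mathbb N$, and let $B$ be sufficiently large in terms of $p,d^*,\mu$. Let $n\ge2$ and $d\ge d^*+p+1$. For every, possibly randomized, estimate $\hat m_n$ there are data satisfying (A1)–(A5), with $C=1$ and $\mathcal M$ a $d^*$-dimensional Lipschitz-manifold, such that*

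$$\mathcal R(\hat m_n)\ge c\,\Psi_{\bar p}(n,d).$$

**Remark 1.** Under the assumptions of (1), $\gamma$ and $\mu$ can be taken arbitrarily large. Part a) therefore removes $\epsilon$ from both parts of Theorem 1 in Kohler, Krzyżak and Molinero Römer (2026a). The proof uses Definition 2 a) only for $\delta\ge\delta_0$. For fixed $d$ it thus also covers designs within distance $n^{-1/(2p+d^*)}$ of a Lipschitz-manifold.

**Remark 2.** In part a) the ambient dimension has no effect if $p<1+d^*/2$. For $p>1+d^*/2$ a power of $d$ is unavoidable on Lipschitz-manifolds, but it disappears on smooth ones. For example, $d^*=1$ gives

$$\Psi_2(n,d)=\min\{n^{-3/4},\,d^{1/5}n^{-4/5}\}.$$

If also $\tau=1/4$, this remains the minimax rate, up to $n^\epsilon$, for every $p\ge2$.

**Remark 3.** Optimality in $d$ refers to Definition 1 with $C$ fixed. If its inequalities hold only coordinatewise, Theorem 1 applies with $Cd^{q/2}$ in place of $C$. We leave open the factor $\mathcal L$ in a), the factor $n^\epsilon$ in c), and upper bounds for $\tau\ge d^*/(d^*+1)$.

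## 4 Proofs

Until the proof of part c), we work in the situation of a) or b). In case b), $d$ is replaced by $1$ in (3) and in $\mathcal L$. We write $K=K_n$ and $t=t_n$. We may assume that $n$ is large, since $\mathcal R(m_n)\le(\kappa_n+B)^2$ and $\Psi_p\ge1/n$. In particular, $\kappa_n\ge B$.

**Lemma 1.**

**a)** *We have $n^{d^*/(2p+d^*)}\le D\le n^{d^*/(2\min\{p,1\}+d^*)}$, $\delta_0^{2p}\le D/n$ and*

$$(\delta_0\cdots\delta_{k-1})^2\,\delta_k^{2p-d^*-2k}=\delta_0^{2p-d^*-2\nu}\,\Omega_*^2=D^2/n.\tag{5}$$

**b)** *For $u\ge1$ and $a\in\{\varrho,2-\varrho\}$ we have $\Omega(uR)\le u\,\Omega(R)$ and $\sum_j\Omega(u2^j)^a\le c\mathcal L\,\Omega_*^a$.*

**c)** *We have $2^{-2\nu}\pi_j\le\pi_{j+1}\le\pi_j$ and $t\le2\Lambda ZD\Omega_*^{\varrho-2}\le c\min\{D^{1/\vartheta},n^2\}$.*

**Proof.** As a function of $\log R$, $\log\Omega$ is piecewise linear. Its slopes are $k+1-\nu,\dots,1-\nu,\frac12-\nu$, with breaks at $R=1/\delta_k,\dots,1/\delta_0$. The first slope lies in $(0,1]$. The others are negative, except for a slope zero when $\nu=k$, on an interval of length at most $\log\min\{d,n\}$. This gives b) and

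$$\Omega_*=\Omega(1/\delta_k)=\delta_0\cdots\delta_{k-1}\delta_k^{\nu-k}\in[\delta_0^\nu,1].$$

The bounds on $D$ follow from $\Gamma\ge0$ and $\Gamma(\min\{p,1\})=0$. If $k=0$, then $D=n^{d^*/(2p+d^*)}$ and (5) is immediate. If $k\ge1$, then $\nu=p-d^*/2$, and the definition of $D$ rearranges to

$$\frac{D^2}n=\min_{d^*/2\le u\le p}\ \prod_{i\ge0}\Big(\frac{d^i}D\Big)^{2a_i(u)/d^*},\qquad a_i(u)=\min\{1,(u-d^*/2-i)_+\}.$$

Since $d^i/D$ is nondecreasing in $i$, the minimum equals $\prod_i\delta_i^{2a_i(p)}$. This is (5). In both cases $D^2/n\ge\delta_0^{2p-d^*}=D\delta_0^{2p}$.

By the list of slopes,

$$-2\nu\le\log_2(\pi_{j+1}/\pi_j)\le(1-2\nu)(1-\varrho/2)<0.$$

Hence $\Omega(1)^{-\varrho}\le Z\le c\,\Omega(1)^{-\varrho}$, and so $1\le Z\Omega_*^\varrho\le c\delta_0^{-\varrho}$. Therefore

$$t\le2\Lambda ZD\Omega_*^{\varrho-2}\le c\Lambda D^{1+\varrho/d^*}\Omega_*^{-2}\le c\Lambda D^{(d^*+2\nu+\varrho)/d^*}.$$

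The last exponent is at most $1/\vartheta-\varrho/d^*$, which gives the bound $cD^{1/\vartheta}$.

If $\nu=p-d^*/2$, then $D^{1+\varrho/d^*}\Omega_*^{-2}\le n$ by (5). Otherwise the last power of $D$ equals $n^{(d^*+1+3\varrho)/(2p+d^*)}$, and this exponent is less than two. $\square$

### 4.1 Neural network optimization

Define the initial features and their empirical second moment matrix by

$$\Phi(x)=K^{-1/2}\big(\phi(x;\theta_j^{(0)})\big)_{j\le K},\qquad\Phi_i=\Phi(X_i),\qquad\hat\Sigma=\frac1n\sum_{i=1}^n\Phi_i\Phi_i^T.$$

Then $\|\Phi\|\le1$. We compare the network with the linear recursion

$$\alpha_0=0,\qquad\alpha_{l+1}=(I-\hat\Sigma)\alpha_l+\frac1n\sum_{i=1}^nY_i\Phi_i.\tag{6}$$

**Lemma 2.** *If $\bar Y:=\frac1n\sum_i|Y_i|\le n$, then $|f_{\mathbf w^{(t)}}(x)-\langle\alpha_t,\Phi(x)\rangle|\le c/n$ for $\|x\|\le B$.*

**Proof.** Let $\Phi^{(l)}$ be the features after $l$ steps, and put $\tilde\alpha_l=\sqrt K(a_j^{(l)})_j$. Then $f_{\mathbf w^{(l)}}=\langle\tilde\alpha_l,\Phi^{(l)}\rangle$, and $\tilde\alpha_l$ obeys (6) with $\Phi^{(l)}$ in place of $\Phi$.

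The matrices in this recursion have norm at most one, so $\|\tilde\alpha_l\|\le l\bar Y$. The mean absolute residual is thus at most $t\bar Y$ for $l<t$. Consequently $|a_j^{(l)}|\le t^2\bar Y/K$.

If the hidden weights are bounded by $c_1+1$, the chain rule gives $\|\nabla_\theta\phi(x;\theta)\|\le c$ for $\|x\|\le B$, whatever the input weights are. By induction,

$$\|\theta_j^{(l)}-\theta_j^{(0)}\|\le ct^4\bar Y^2/K^2\le1\qquad(l\le t).$$

Hence $\|\Phi^{(l)}(x)-\Phi(x)\|\le\varepsilon:=ct^4\bar Y^2/K^2$. Subtracting the two recursions gives

$$\|\tilde\alpha_{l+1}-\alpha_{l+1}\|\le\|\tilde\alpha_l-\alpha_l\|+3\varepsilon t\bar Y.$$

The difference in the assertion is therefore at most $4\varepsilon t^2\bar Y\le ct^6n^3/K^2\le c/n$. $\square$

### 4.2 Neural network approximation

We first write $m$ approximately as an average of functions of a bounded number of random linear forms. The Fourier transform is normalized by $G(y)=\int\hat G(\zeta)e^{\mathrm i\langle\zeta,y\rangle}d\zeta$.

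**Lemma 3.** *Let $\ell_0=\lceil12p+2B\rceil+1$, $\ell=\ell_0+q$ and $J=\lfloor\log_2(1/\delta_0)\rfloor$. Let $U$ be an $\ell\times d$ matrix with independent standard normal entries. There are smooth, compactly supported functions $G_0,\dots,G_J$ on $\mathbb R^\ell$, depending on $U$, such that*

$$\sup_{x\in\mathcal M}\Big|\sum_{j=0}^J\mathbf EG_j(Ux)-m(x)\Big|\le cC\delta_0^p\tag{7}$$

*and, for each $N\in\mathbb N$,*

$$\mathbf E\int|\hat G_j(\zeta)|^2(1+2^{-j}\|\zeta\|)^{2N}d\zeta\le c(N)\,C^2\,2^{j(d^*-2p-\ell)}.\tag{8}$$

**Proof.** Let $W$ consist of the first $\ell_0$ rows of $U$, and $V$ of the remaining rows $V_1,\dots,V_q$.

*First step: points with nearby projections.* We use Dudley's inequality (Vershynin (2018), Theorem 8.1.6). Let $g$ be standard normal, and let $A\ni0$ have covering numbers $N_A(\varepsilon)$. Then, with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in A}|\langle g,x\rangle|\le c\Big(\int_0^\infty\sqrt{\log N_A(\varepsilon)}\,d\varepsilon+u\operatorname{diam}A\Big).$$

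By Definition 2 b), every moment of

$$\xi_W(z,\rho)=\max\{\|W(x-z)\|_\infty/\rho:\ x\in\mathcal M,\ \|x-z\|\le\rho\}$$

is therefore bounded uniformly in $z\in\mathcal M$ and $\rho>0$. The same holds for $\xi_V$.

Fix $j$, put $h=2^{-j}$, and let $\mathcal Z_j$ be a maximal $h$-separated subset of $\mathcal M$. Say that $z,z'\in\mathcal Z_j$ *collide* if there are $x,x'\in\mathcal M$ with

$$\|x-z\|\le h,\qquad\|x'-z'\|\le h,\qquad\|W(x-x')\|_\infty\le6h.$$

Let $\|z-z'\|=uh$ with $u\ge1$. A collision forces the standard normal vector $W(z-z')/(uh)$ to have maximum norm at most $(6+\xi_W(z,h)+\xi_W(z',h))/u$. Distinguishing whether the numerator exceeds $\sqrt u$, we see that this has probability at most $cu^{-\ell_0/2}$.

Put $\Delta(z)=2+\max\{\|z-z'\|/h:z'\text{ collides with }z\}$. Summing over dyadic shells with Definition 2 b), and using $\ell_0/2>6p+B$, gives

$$\mathbf E\Delta(z)^{6p}\le c.\tag{9}$$

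By construction, for $x,x'\in\mathcal M$ and $z\in\mathcal Z_j$,

$$\|x-z\|\le h,\quad\|W(x-x')\|_\infty\le6h\quad\Longrightarrow\quad\|x'-z\|\le h\Delta(z).\tag{10}$$

*Second step: patching Taylor polynomials.* Take a smooth $\varphi\ge0$ supported in $[-1,1]^{\ell_0}$ whose integer translates sum to one. Let $\mathcal Y_j$ be the set of $y\in\mathbb Z^{\ell_0}$ with $\|2^jWx-y\|_\infty\le1$ for some $x\in\mathcal M$. Let $z_j(y)$ be the first point of $\mathcal Z_j$ within distance $h$ of such an $x$. Each $z$ is selected for at most $(2\xi_W(z,h)+3)^{\ell_0}$ values of $y$.

Let $P_z$ be the Taylor polynomial of $m$ of degree $q$ at $z$, and put

$$\tilde m_j(x)=\sum_{y\in\mathcal Y_j}\varphi(2^jWx-y)\,P_{z_j(y)}(x).$$

Fix $x\in\mathcal M$ and $z\in\mathcal Z_j$ with $\|x-z\|\le h$. The weights in this sum add up to one. By (10), each nonzero term has $\|x-z_j(y)\|\le2h\Delta(z)$. Taylor's formula and (9) give

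$$\mathbf E|\tilde m_j(x)-m(x)|\le cC2^{-jp}.\tag{11}$$

For $j\ge1$ and $x\in\mathcal M$,

$$\tilde m_j(x)-\tilde m_{j-1}(x)=\sum_{y,y'}\varphi(2^jWx-y)\,\varphi(2^{j-1}Wx-y')\,\big(P_{z_j(y)}-P_{z_{j-1}(y')}\big)(x).$$

The sum runs over $y\in\mathcal Y_j$ and $y'\in\mathcal Y_{j-1}$ with $\|y-2y'\|_\infty\le3$. For such a pair write $z=z_j(y)$. By (10), $\|z-z_{j-1}(y')\|\le2h\Delta(z)$. Taylor's formula for $\nabla^lm$ therefore yields

$$\big(P_z-P_{z_{j-1}(y')}\big)(x)=\sum_{l=0}^q\langle A_l,(x-z)^{\otimes l}\rangle,\qquad\|A_l\|\le cC(h\Delta(z))^{p-l}.$$

For $j=0$ we put $\tilde m_{-1}=0$ and omit everything that involves $y'$. The bound on $A_l$ then holds by (A3).

*Third step: definition of $G_j$.* With $\varsigma=\Delta(z)(1+\xi_V(z,h\Delta(z)))$, define for $(u,v)\in\mathbb R^{\ell_0}\times\mathbb R^q$

$$\begin{aligned}G_j(u,v)=\sum_{y,y'}\ &\varphi(2^ju-y)\,\varphi(2^{j-1}u-y')\prod_{i=1}^q\chi\Big(\frac{v_i-\langle V_i,z\rangle}{2h\varsigma}\Big)\\&\times\sum_{l=0}^q\langle A_l,V_1\otimes\dots\otimes V_l\rangle\prod_{i=1}^l\big(v_i-\langle V_i,z\rangle\big).\end{aligned}$$

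If $x\in\mathcal M$ and $\varphi(2^jWx-y)\ne0$, then $\|x-z\|\le h\Delta(z)$ by (10). So all factors $\chi$ equal one at $v=Vx$. The $V_i$ are independent of each other and of $W$, and $\mathbf E\{V_i\langle V_i,x-z\rangle|W\}=x-z$. Hence

$$\mathbf E\{G_j(Ux)|W\}=\tilde m_j(x)-\tilde m_{j-1}(x),$$

and (7) follows from (11).

The supports of the summands have bounded overlap, and each has volume at most $ch^\ell\varsigma^q$. A partial derivative of order $N$ of a summand is bounded by

$$c(N)\,h^{-N}\sum_l|\langle A_l,V_1\otimes\dots\otimes V_l\rangle|\,(h\varsigma)^l.$$

Integrating one $V_i$ at a time gives $\mathbf E\{\langle A_l,V_1\otimes\dots\otimes V_l\rangle^4|W\}\le3^l\|A_l\|^4$. We apply the Cauchy–Schwarz inequality first given $W$, and then together with (9). For $|\alpha|=N$ this gives

$$\mathbf E\int|\partial^\alpha G_j|^2\le c(N)C^2h^{\ell+2p-2N}\sum_{z\in\mathcal Z_j}\mathbf E\big\{(2\xi_W(z,h)+3)^{\ell_0}\Delta(z)^{2p+q}\big\}\le c(N)C^2h^{\ell+2p-2N-d^*}.$$

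Plancherel's identity turns this into (8). $\square$

Next we pass from these functions to the subnetworks.

**Theorem 3.** *Let $\theta$ have the initial law from Section 2. There is a measurable function $a$ such that*

$$\mathbf Ea(\theta)^2\le cC^2\mathcal L\,\frac{tD}n,\qquad\sup_{x\in\mathcal M}\big|\mathbf E\{a(\theta)\phi(x;\theta)\}-m(x)\big|^2\le cC^2\frac Dn.$$

**Proof.** It suffices to construct a random variable $a$ on a larger probability space and then to condition on $\theta$. Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^\ell$ and independent of $U$. We realize the standard normal vector $g_1$ in (2) as $U^T\mathbf e$. All other variables defining $\theta$ are independent of $(U,\mathbf e)$. Put $G=\sum_jG_j$.

*First step: a ridge function inside the subnetwork.* Let $\mathcal E$ be the event that all hidden weights lie in $[c_1/2,c_1]$ and that $u_2,\dots,u_r\ge1/2$. Its probability is a positive constant.

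Let $H(b)$ be the output of the subnetwork when its first layer has the values $(\sigma(b),1,\dots,1)$. On $\mathcal E$ the chain rule gives $c'\sigma'\le H'\le c\sigma'$. Hence there is a constant $\omega_0\in(0,1]$ such that, on $\mathcal E$,

$$\tilde H(\omega)=\int H'(b)e^{-\mathrm i\omega b}\,db\quad\text{satisfies}\quad|\tilde H(\omega)|\ge c'/2\qquad(0\le\omega\le\omega_0).$$

*Second step: frequency bands.* Put $I_0=[0,\omega_0]$ and $I_i=(2^{i-1}\omega_0,2^i\omega_0]$ for $i\ge1$. Define

$$M_i=2^{i\ell}\int_{I_i}|\hat G(\rho\mathbf e)|^2\rho^{\ell-1}d\rho,\qquad\mathcal Q=\sum_{i\ge0}\frac{2^i\,\mathbf EM_i}{\pi_i}.$$

By Lemma 1 c), consecutive ratios of the sequence $2^{i(\ell+1)}/\pi_i$ lie between $4$ and a constant. So (8), with $N$ a sufficiently large constant, implies

$$\frac{2^{i(\ell+1)}}{\pi_i}\,\mathbf E\int_{\|\zeta\|\in I_i}|\hat G_j(\zeta)|^2d\zeta\le cC^2\,4^{-|i-j|}\,\frac{2^{j(1+d^*-2p)}}{\pi_j}.$$

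Use $|\hat G|^2\le3\sum_j2^{|i-j|}|\hat G_j|^2$, and then (4), Lemma 1 b) and (5). This gives

$$\Lambda\mathcal Q\le cC^2\Lambda Z\sum_{j\le J}2^{j(2\nu+d^*-2p)}\Omega(2^j)^\varrho\le cC^2\mathcal L\Lambda Z\,\delta_0^{2p-d^*-2\nu}\Omega_*^\varrho\le cC^2\mathcal L\frac{tD}n.\tag{12}$$

Let $s_\ell$ be the area of the unit sphere in $\mathbb R^\ell$. On $\mathcal E$ define

$$\psi_i(b)=s_\ell\int_{I_i}\hat G(\rho\mathbf e)\,\rho^{\ell-1}\,\frac{e^{-\mathrm i\rho b/2^i}}{\tilde H(\rho/2^i)}\,d\rho.$$

Its frequencies have modulus at most one. Plancherel's identity and the Cauchy–Schwarz inequality give

$$\int|\psi_i|^2+\int|\psi_i'|^2+\sup|\psi_i|^2\le cM_i.\tag{13}$$

Fourier inversion in polar coordinates yields

$$\mathbf EG(Ux)=\sum_i\mathbf E\Big\{\int\psi_i(b)\,H'(2^i\langle g_1,x\rangle+b)\,db\ \Big|\ \mathcal E\Big\}.\tag{14}$$

The series converges absolutely, because $\sum_i(\mathbf EM_i)^{1/2}\le\mathcal Q^{1/2}$.

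*Third step: definition of $a$.* On $\{R=2^i\}$ put

$$a=-\frac{2^{i+1}\Lambda\,1_{\mathcal E}}{\pi_i\,\mathbf P(\mathcal E)}\ \operatorname{Re}\frac d{db}\Big[\psi_i(b)\,\chi\Big(\frac b{2^i\Lambda}\Big)\Big]\quad\text{at }b=w_{1,0}^{(0)}.$$

Given $R=2^i$, this bias is uniform on an interval of length $2^{i+1}\Lambda$. Hence (13) gives $\mathbf Ea^2\le c\Lambda\mathcal Q$, and (12) proves the first assertion.

Fix $x\in\mathcal M$, and put

$$H_x=H\big(R\langle g_1,x\rangle+w_{1,0}^{(0)}\big),\qquad\eta=e^{-\Lambda/4}+1\{\max_{j\le r}|\langle g_j,x\rangle|>\Lambda/4\}.$$

Since $\|x\|\le B$, we have $\mathbf E\eta^2\le cn^{-4}$.

By integration by parts, $\mathbf E\{aH_x\}$ is the real part of the right side of (14), with $\chi(b/(2^i\Lambda))$ inserted in the integral. Since $H'(b)\le ce^{-|b|}$, the insertion changes the $i$-th integral by at most $cM_i^{1/2}\eta$.

On $\mathcal E$, the neurons $2,\dots,r$ of the first layer are within $\eta$ of one. Therefore $|\phi(x;\theta)-H_x|\le c\eta$ there. Altogether,

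$$|\mathbf E\{a\phi(x;\theta)\}-\mathbf EG(Ux)|\le c(\Lambda\mathcal Q)^{1/2}n^{-2}\le cC/n.$$

Now apply (7) and $\delta_0^{2p}\le D/n$. $\square$

### 4.3 Neural network generalization

For a finite measure $Q$ put

$$\Sigma_Q=\int\Phi\Phi^T\,dQ,\qquad\mathcal N(Q)=\operatorname{tr}\big(\Sigma_Q(\Sigma_Q+I/t)^{-1}\big).$$

We show that a small part of the design carries only a small part of this effective dimension. This property controls the effect of dependence.

**Lemma 4.** *With probability at least $1-c/n^2$ over the initialization,*

$$\mathcal N(Q)\le\bar D\,|Q|^\vartheta\quad\text{for all measures }Q\le\mathbf P_X,\qquad\text{where }\bar D=c\mathcal LD\ge1.\tag{15}$$

**Proof.** All derivatives of $\sigma$ of positive order are $O(e^{-|b|})$. Apply the chain rule, and integrate first over the uniform biases and then over the $g_i$. For fixed vectors $y,v_1,\dots,v_l$, for $1\le l\le k+1$ and $a\in\{1,2,4\}$, this gives

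$$\mathbf E\big\{|\langle\nabla^l\phi(y;\theta),v_1\otimes\dots\otimes v_l\rangle|^a\,\big|\,R\big\}\le\frac c{R\Lambda}\Big(R^l\prod_{i=1}^l\|v_i\|\Big)^a.\tag{16}$$

*First step: approximation of one subnetwork.* Fix an integer $D'\in[1,D]$ and put $u=(D/D')^{1/d^*}$. We construct a deterministic linear space $\mathcal P$ of functions on $\mathcal M$ with $\dim\mathcal P\le cD'$. We also construct a remainder $e_\theta$ with $\phi(\cdot;\theta)-e_\theta\in\mathcal P$ such that, for all $x\in\mathcal M$,

$$\mathbf E\{e_\theta(x)^2|R\}\le\frac c{R\Lambda}(uR)^{2\nu}\Omega(uR)^2,\qquad\mathbf Ee_\theta(x)^4\le c.\tag{17}$$

Consider case a). Define $\delta_i'$ as in (3) with $D'$ in place of $D$, so that $\delta_i'\le u\delta_i$. For those $i\in\{0,\dots,k\}$ with $d^i\le D'$, take a maximal $\delta_i'$-separated set $\mathcal Z_i'\subseteq\mathcal M$. It has at most $BD'/d^i$ points.

Let $z_0=z_0(x)$ be the first nearest point to $x$ in $\mathcal Z_0'$. Let $z_i$ be the first nearest point to $z_{i-1}$ in $\mathcal Z_i'$. Let $\mathcal P$ be spanned by the functions $1\{z_i(x)=z\}P(x)$, where $z\in\mathcal Z_i'$ and $P$ is a polynomial of degree at most $i$. Then

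$$\dim\mathcal P\le\sum_iBD'd^{-i}(d+1)^i\le cD'.$$

Put $l=1+|\{1\le i\le k:R\delta_i'<1\}|$. Since $R\ge1$, the points $z_0,\dots,z_{l-1}$ are defined. Start with $f_l=\phi(\cdot;\theta)$. For $i=l-1,\dots,0$, obtain $f_i$ from $f_{i+1}$ by subtracting its Taylor polynomial of degree $i$ at $z_i$.

The point $z_i$ determines $z_{i+1},\dots,z_{l-1}$, and hence the subtracted polynomial. So $e_\theta(x):=f_0(x)$ satisfies $\phi(\cdot;\theta)-e_\theta\in\mathcal P$.

We have $\nabla^if_i(y)=\nabla^if_{i+1}(y)-\nabla^if_{i+1}(z_i)$. Applying the fundamental theorem of calculus $l$ times gives

$$e_\theta(x)=\int_{[0,1]^l}\big\langle\nabla^l\phi(y_l;\theta),(y_0-z_0)\otimes\dots\otimes(y_{l-1}-z_{l-1})\big\rangle\,ds_0\cdots ds_{l-1},$$

where $y_0=x$ and $y_{i+1}=z_i+s_i(y_i-z_i)$. By induction, $\|y_i-z_i\|\le(i+1)\delta_i'$.

If $R\delta_0'\le1$, then (17) follows from (16) with $a=2$ and $a=4$. Otherwise $l=1$ and $|e_\theta|\le1$, and we use (16) with $a=1$.

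In case b), partition each parameter cube into $\lceil1/\delta_0'\rceil^{d^*}$ congruent cubes. Assign each $x$ to the first cube whose image contains it. Let $\mathcal P$ consist of the piecewise polynomials of degree at most $k$ in the parameters. Let $e_\theta$ be the Taylor remainder of $\phi(\psi(\cdot);\theta)$ at the center of the cube, of order $l=k+1$ if $R\delta_0'\le1$ and of order $l=1$ otherwise.

A derivative of order $l$ of this composition is a sum of boundedly many terms as in (16), of orders between $1$ and $l$ and with $\|v_i\|\le B$. Since $R\ge1$ and all $\delta_i$ coincide, (17) follows as before.

*Second step: the effective dimension.* By (4), (17) and Lemma 1,

$$t\,\mathbf Ee_\theta(x)^2\le\frac{ct}{\Lambda Z}\,u^{2\nu+\varrho}\sum_j\Omega(u2^j)^{2-\varrho}\le c\mathcal LD\,(D/D')^{1/\vartheta-1}.$$

Put $\bar e(x)=K^{-1}\sum_je_{\theta_j^{(0)}}(x)^2$. Its variance is at most $c/K$. Outside an event of probability $cnt^2/K\le c/n^2$, we therefore have

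$$\int|\bar e-\mathbf E\bar e|\,d\mathbf P_X\le1/t\quad\text{for all }D'.$$

A vector of functions from $\mathcal P$ takes its values in a subspace of dimension at most $\dim\mathcal P$. So there is a subspace of $\mathbb R^K$, of dimension at most $cD'$, from which each $\Phi(x)$ has squared distance at most $\bar e(x)$.

Split the trace $\mathcal N(Q)$ between this subspace and its orthogonal complement. Bound the matrix by $I$ on the former and by $t\Sigma_Q$ on the latter. This gives

$$\mathcal N(Q)\le cD'+c\mathcal LD(D/D')^{1/\vartheta-1}|Q|+1.$$

The choice $D'=\max\{1,\lfloor D|Q|^\vartheta\rfloor\}$ yields $\mathcal N(Q)\le c(1+\mathcal LD|Q|^\vartheta)$. We also have $\mathcal N(Q)\le t|Q|$. Since $\min\{1,t|Q|\}\le(t|Q|)^\vartheta\le cD|Q|^\vartheta$, (15) follows. $\square$

For the rest of this subsection we fix an initialization satisfying (15). Expectations refer to the data. Put $\hat S=\hat\Sigma+I/t$. For a nonempty set $\mathcal I\subseteq\{1,\dots,n\}$ and $i\in\mathcal I$, define

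$$S_i=\frac{|\mathcal I|}tI+\sum_{i'\in\mathcal I,\ i'\le i}\Phi_{i'}\Phi_{i'}^T,\qquad S_{i-}=S_i-\Phi_i\Phi_i^T,\qquad h_i=\Phi_i^TS_i^{-1}\Phi_i.$$

**Lemma 5.** *For arbitrary events $E_i$,*

$$\sum_{i\in\mathcal I}\mathbf E\{h_i1_{E_i}\}\le\frac{\bar D}\vartheta\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbf P(E_i)\Big)^\vartheta.$$

**Proof.** Define $S_i'$ and $S_{i-}'$ with $1_{E_i}\Phi_i$ in place of $\Phi_i$. Since $S_i'\preceq S_i$,

$$h_i1_{E_i}\le1-\frac{\det S_{i-}'}{\det S_i'}\le\log\det S_i'-\log\det S_{i-}'.$$

Let $Q=|\mathcal I|^{-1}\sum_i\mathbf P(\{X_i\in\cdot\}\cap E_i)$. By (A4), $Q\le\mathbf P_X$. Telescoping and concavity of $\log\det$ bound the sum in the assertion by

$$\log\det(I+t\Sigma_Q)=\int_0^1\mathcal N(uQ)\,\frac{du}u\le\frac{\bar D}\vartheta|Q|^\vartheta.\qquad\square$$

**Lemma 6.** *Let $\epsilon_i=Y_i-m(X_i)$ and $\xi=\frac1n\sum_i\epsilon_i\Phi_i$. Then $\mathbf E\|\xi\|_{\hat S^{-1}}^2\le c\bar D/n$.*

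**Proof.** Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$, and let it be trivial for $i\le0$. Put $\epsilon_{i,-1}=\epsilon_i$ and, for $j\ge0$,

$$\epsilon_{i,j}=\mathbf E\{\epsilon_i|X_i,\mathcal F_{i-2^j}\},\qquad\eta_{i,j}=\epsilon_{i,j-1}-\epsilon_{i,j}.$$

We have $\epsilon_{i,j}=0$ for $2^j\ge n$, so $\epsilon_i=\sum_j\eta_{i,j}$. Moreover, $\eta_{i,j}$ is $\mathcal F_i$-measurable and

$$\mathbf E\{\eta_{i,j}|X_i,\mathcal F_{i-2^j}\}=0.\tag{18}$$

Write $\mathbf E|\epsilon_{i,j}|=\mathbf E\{\epsilon_i\,g(X_i,Z_1,\dots,Z_{i-2^j})\}$ with $|g|\le1$. This expectation vanishes under the product law in Definition 3. By Hölder's inequality it is thus at most $c\beta_{2^j}^{1-1/\mu}$. Also $\mathbf E|\eta_{i,j}|^\mu\le c$. With $b=2^{-j\gamma}$, Markov's inequality gives

$$\mathbf P\{\eta_{i,j}^2>u\}\le\rho_j(u):=c\min\{b^{1-1/\mu}u^{-1/2},\,u^{-\mu/2}\}.$$

Splitting the integral at $u=b^{-2/\mu}$ and using $\mu\vartheta>2$, we get $\int_0^\infty\rho_j(u)^\vartheta du\le cb^{\vartheta-2/\mu}$.

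Let $\mathcal I$ be a nonempty residue class modulo $2^j$ in $\{1,\dots,n\}$. Put $M_i=\sum_{i'\in\mathcal I,\,i'\le i}\eta_{i',j}\Phi_{i'}$ and $M_{i-}=M_i-\eta_{i,j}\Phi_i$. Then

$$\|M_i\|_{S_i^{-1}}^2\le\|M_{i-}\|_{S_{i-}^{-1}}^2+2\eta_{i,j}\Phi_i^TS_i^{-1}M_{i-}+\eta_{i,j}^2h_i.$$

The middle term has mean zero by (18). For $i^*=\max\mathcal I$, Lemma 5 therefore gives

$$\mathbf E\|M_{i^*}\|_{S_{i^*}^{-1}}^2\le\int_0^\infty\sum_{i\in\mathcal I}\mathbf E\big\{h_i1_{\{\eta_{i,j}^2>u\}}\big\}\,du\le c\bar D\,b^{\vartheta-2/\mu}.$$

The matrices $S_{i^*}$ of the residue classes add up to $n\hat S$. The expression

$$\|M\|_{S^{-1}}^2=\sup_v\big(2\langle M,v\rangle-v^TSv\big)\tag{19}$$

is subadditive in $(M,S)$. Hence

$$\mathbf E\Big\|\frac1n\sum_i\eta_{i,j}\Phi_i\Big\|_{\hat S^{-1}}^2\le c\,\frac{\bar D}n\,2^{j(1-\gamma(\vartheta-2/\mu))}.$$

The exponent is negative because $\tau<\vartheta$. Sum over $j$ with Minkowski's inequality. $\square$

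The next lemma transfers bounds from the sample to the design distribution.

**Lemma 7.** *There is a data-dependent measure $\hat Q\le\mathbf P_X$ such that*

$$\Sigma_{\hat Q}\preceq8\hat S,\qquad\mathbf E(1-|\hat Q|)\le\frac{c\bar D}{n(\log n)^2}.$$

**Proof.** Put $\varepsilon=\bar D/n$. By Lemma 1 a), $1/n\le\varepsilon\le n^{-c'}$. Fix $\vartheta'\in(1/\gamma,\vartheta)$ and set

$$l=\lceil\varepsilon^{-\vartheta'}\rceil,\qquad N=\lfloor n/(2l)\rfloor\ge n/(4l),\qquad\zeta=\log(Kn^2).$$

Consider one residue class modulo $l$. Let $\mathcal I$ be its first $N$ elements and $\mathcal I'$ the next $N$. Write $\mathbf E_i$ for conditional expectation given the observations of this class before time $i$. Let $P_i$ be the corresponding conditional law of $X_i$. Its expected total variation distance from $\mathbf P_X$ is at most $\beta_l$.

Put $S=S_{\max\mathcal I}$ and

$$A=\{x:\|\Phi(x)\|_{S^{-1}}^2\le1/\zeta\},\qquad B_i=\{x:\|\Phi(x)\|_{S_{i-}^{-1}}^2>1/\zeta\}\quad(i\in\mathcal I).$$

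If $X_i\in B_i$, then $h_i>1/(1+\zeta)$. By Lemma 5, the number $b=N^{-1}\sum_{i\in\mathcal I}\mathbf P\{X_i\in B_i\}$ satisfies $Nb\le(1+\zeta)\bar Db^\vartheta/\vartheta$. Each $B_i$ contains $A^c$ and is determined by earlier observations of the class. Therefore

$$\mathbf E\,\mathbf P_X(A^c)\le b+\beta_l\le(c\zeta l\varepsilon)^{1/(1-\vartheta)}+\beta_l.$$

For $i\in\mathcal I'$ put $M_i=\zeta1_A(X_i)S^{-1/2}\Phi_i\Phi_i^TS^{-1/2}$. Then $0\preceq M_i\preceq I$, so

$$\log\mathbf E_ie^{-M_i}\preceq\mathbf E_ie^{-M_i}-I\preceq-\tfrac12\mathbf E_iM_i.$$

For a fixed symmetric $H$ and a random symmetric $M$, one has $\mathbf E\operatorname{tr}e^{H+M}\le\operatorname{tr}\exp(H+\log\mathbf Ee^M)$ (Tropp (2012), Corollary 3.3). Applying this conditionally, one index at a time, gives

$$\mathbf E\operatorname{tr}\exp\Big(\sum_{i\in\mathcal I'}\big(\tfrac12\mathbf E_iM_i-M_i\big)\Big)\le K.$$

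With probability at least $1-n^{-2}$, the sum in the exponent is thus $\preceq\zeta I$. On this event let $Q$ be the restriction to $A$ of $N^{-1}\sum_{i\in\mathcal I'}\min\{P_i,\mathbf P_X\}$. Otherwise let $Q=0$. In both cases

$$\frac N2\Sigma_Q\preceq\frac NtI+\sum_{i\in\mathcal I\cup\mathcal I'}\Phi_i\Phi_i^T.$$

Let $\hat Q$ be the average of these measures over the $l$ classes. Summation gives $\Sigma_{\hat Q}\preceq8\hat S$, and

$$\mathbf E(1-|\hat Q|)\le(c\log n)^{\frac1{1-\vartheta}}\,\varepsilon^{\frac{1-\vartheta'}{1-\vartheta}}+2B\varepsilon^{\gamma\vartheta'}+n^{-2}.$$

Both exponents of $\varepsilon$ exceed one, which proves the assertion. $\square$

### 4.4 Proof of Theorem 1

We treat a) and b) together. In the *first step* we fix an initialization satisfying (15) and a vector $\alpha^*\in\mathbb R^K$. Put

$$g=m-\langle\alpha^*,\Phi\rangle,\qquad\xi_g=\frac1n\sum_ig(X_i)\Phi_i.$$

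By (6),

$$\alpha_t-\alpha^*=-(I-\hat\Sigma)^t\alpha^*+\sum_{l<t}(I-\hat\Sigma)^l(\xi_g+\xi).$$

For $u\in[0,1]$ we have $(u+1/t)(1-u)^{2t}\le1/t$ and $(u+1/t)\sum_{l<t}(1-u)^l\le2$. Therefore

$$\|\alpha_t-\alpha^*\|_{\hat S}\le t^{-1/2}\|\alpha^*\|+2\|\xi_g\|_{\hat S^{-1}}+2\|\xi\|_{\hat S^{-1}}.$$

By (19), $\|\xi_g\|_{\hat S^{-1}}^2\le\frac1n\sum_ig(X_i)^2$. Splitting $\mathbf P_X$ into $\hat Q$ and $\mathbf P_X-\hat Q$ gives

$$\int|T_{\kappa_n}\langle\alpha_t,\Phi\rangle-m|^2d\mathbf P_X\le2\int g^2d\mathbf P_X+16\|\alpha_t-\alpha^*\|_{\hat S}^2+4\kappa_n^2(1-|\hat Q|).$$

By Lemmas 6 and 7, the expectation over the data is at most

$$c\Big(\int g^2d\mathbf P_X+\frac{\|\alpha^*\|^2}t+\frac{\mathcal LD}n\Big).\tag{20}$$

In the *second step* we choose $\alpha^*=K^{-1/2}(a(\theta_j^{(0)}))_j$ with $a$ from Theorem 3. Then $\langle\alpha^*,\Phi(x)\rangle$ is the mean of $K$ independent copies of $a(\theta)\phi(x;\theta)$. Hence

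$$\mathbf E\|\alpha^*\|^2=\mathbf Ea(\theta)^2,\qquad\mathbf E\int g^2d\mathbf P_X\le cC^2\frac Dn+\frac{\mathbf Ea(\theta)^2}K.$$

Since $K\ge t$, the expectation of (20) is at most $cC^2\mathcal LD/n$.

In the *third step* we return to the trained network. The event that (15) fails or that $\bar Y>n$ has probability at most $c/n^2$. It contributes at most $c\kappa_n^2/n^2$ to the error. Outside this event Lemma 2 applies. Thus $\mathcal R(m_n)\le cC^2\mathcal LD/n$, which proves a) and b).

For c), take $p'\in(\bar p/2,\bar p)$. Then $\tau<d^*/\max\{2p',d^*+1\}$, and $m$ is Euclidean $(p',cC)$-smooth on the ball in (A3). So a) applies with $p'$. The function $\Gamma(u)/(2u+d^*)$ is nondecreasing, and $2u/(2u+d^*)$ has derivative at most two. Consequently

$$\Psi_{p'}(n,d)\le n^{2(\bar p-p')}\,\Psi_{\bar p}(n,d).$$

Choose $\bar p-p'\le\epsilon/4$ and use $\mathcal L\le1+\log n$. $\square$

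### 4.5 Proof of Theorem 2

Define $D$ and $\delta_i$ by (3) with $\bar p$ in place of $p$, and put $k=\lfloor(\bar p-d^*/2)_+\rfloor$. The proof of (5) used no condition on $\tau$, so (5) holds with $\bar p$. Set

$$(b_0,w)=\begin{cases}(\lfloor1/\delta_k\rfloor,\ 1)&\text{if }\bar p=p,\\(1,\ \delta_k^{2\bar p})&\text{if }\bar p<p,\end{cases}\qquad b_i=\max\Big\{1,\Big\lfloor\frac{\delta_{k-i+1}/\delta_{k-i}}{(d^*+1+k)^{1/d^*}}\Big\rfloor\Big\}\quad(1\le i\le k).$$

For $i\ge1$ we have $b_i^{d^*}\le d/(d^*+1+k)$. Hence $d^*+1+\sum_{i=1}^kb_i^{d^*}\le d$. Unused coordinates are set to zero.

*First step: the manifold.* Split $[0,1]^{d^*}$ into $b_0^{d^*}$ congruent cubes, and keep the concentric cubes of half the side length. These form generation $0$. Repeat the operation inside each kept cube with $b_1,\dots,b_k$. Generation $i$ has side length $h_i=\prod_{j\le i}(2b_j)^{-1}$. Call the $N=(b_0\cdots b_k)^{d^*}$ cubes of generation $k$ *leaves*.

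For a cube $Q$ of generation $i$ with center $v^Q$, put $\eta_Q(v)=\prod_j\chi((v_j-v_j^Q)/h_i)$. For $i\ge1$, let $e_Q\in\mathbb R^{b_i^{d^*}}$ be the unit coordinate vector that indicates the position of $Q$ in its parent. Define

$$y_i(v)=h_i\sum_{Q\text{ of generation }i}\eta_Q(v)\,e_Q,\qquad y(v)=(y_1(v),\dots,y_k(v)).$$

Within one generation the supports have disjoint interiors. So $y$ is Lipschitz with constant $c$, and $\|y(v)\|\le h_0$. The graph

$$\mathcal M=\{(v,v',y(v)):\ v\in\mathbb R^{d^*},\ v'\in\mathbb R,\ \|v\|^2+v'^2=4d^*\}$$

over a sphere is a Lipschitz-manifold whose constants depend only on $p$ and $d^*$. Choose one point of $\mathcal M$ above the center of each leaf, and a point $x_0$ above $v=0$.

*Second step: the regression functions.* Assign a sign $\omega_Q$ to each leaf $Q$. Let $Q_0\supseteq\dots\supseteq Q_k=Q$ be its chain of ancestors. For each cube $P$ of generation $0$, define the polynomial

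$$T_P(y)=(b_1\cdots b_k)^{-d^*/2}\sum_{\text{leaves }Q\subseteq P}\omega_Q\prod_{i=1}^k\langle e_{Q_i},y_i\rangle.$$

Its coefficient vector has norm one. Hence $\tilde T_P=\sum_{l=0}^k\|\nabla^lT_P\|^2$ is at most $c_0=(k+1)(k!)^2$ on the unit ball. The function $F_P=T_P\cdot\chi(\tilde T_P/(2c_0))$ thus equals $T_P$ there.

Each derivative of $\tilde T_P$ is a sum of boundedly many contractions of two derivative arrays of $T_P$. The norm of a contraction is at most the product of the norms. So $\|\nabla^l\tilde T_P\|\le c\,\tilde T_P$ for $l\le q+1$. On the support of $F_P$ we have $\tilde T_P\le2c_0$. The product and chain rules now give $\|\nabla^lF_P\|\le c$ everywhere, for $l\le q+1$.

For a small constant $a>0$ put

$$m_\omega(v,v',y)=a\,h_0^p\sum_P\eta_P(v)\,F_P(y/h_0).$$

Then $\|\nabla^lm_\omega\|\le cah_0^{p-l}$ for $l\le q+1$. In particular,

$$\|\nabla^qm_\omega(x)-\nabla^qm_\omega(z)\|\le ca\min\{h_0^s,h_0^{s-1}\|x-z\|\}\le ca\|x-z\|^s.$$

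So (A3) holds with $C=1$, even on all of $\mathbb R^d$, if $a$ is small.

We have $m_\omega(x_0)=0$. At the point chosen for leaf $Q$, the value of $m_\omega$ is $\omega_QA$, where

$$A=a\,h_0^p\,(b_1\cdots b_k)^{-d^*/2}\prod_{i=1}^k\frac{h_i}{h_0}.$$

Here $h_i/h_0\asymp\delta_{k-i}/\delta_k$ and $(b_1\cdots b_k)^{d^*}\asymp D\delta_k^{d^*}$. By (5), $A^2\asymp a^2h_0^{2p}\delta_k^{-2\bar p}D/n$. If $\bar p<p$, then $2\bar p\tau=d^*$. In both cases we obtain

$$wA^2\asymp a^2D/n,\qquad N\asymp Dw^\tau.\tag{21}$$

*Third step: the data.* With probability $1-w$ let $(X,Y)=(x_0,0)$. Otherwise let $X$ be uniform on the $N$ leaf points, and let $Y=m_\omega(X)+w^{-1/\mu}\epsilon$ with an independent standard normal $\epsilon$. Then (A1) holds.

Draw independent copies of this pair and repeat each one $l=\lfloor w^{-1/\gamma}\rfloor$ times in a row. The resulting sequence satisfies (A4). It has $\beta_j=0$ for $j\ge l$, and $\beta_j\le2w\le2j^{-\gamma}$ for $j<l$. So (A5) holds as well.

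Since $l\le w^{-\tau}\le D\le n$, the sample contains at most $\lceil n/l\rceil\le4nw^{1/\gamma}$ independent pairs. Suppose $\omega$ and $\omega'$ differ at one leaf. By (21), the Kullback–Leibler divergence between the two laws of the sample is at most

$$4nw^{1/\gamma}\cdot\frac wN\cdot2A^2w^{2/\mu}\le ca^2.$$

Fix $a$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

We finish with Assouad's argument. Because $(z-A)^2+(z+A)^2\ge2A^2$, the mean squared errors of $\hat m_n$ at this leaf point under $\omega$ and $\omega'$ add up to at least $A^2$. Averaging over $\omega$ and summing over the leaves gives

$$\max_\omega\mathcal R(\hat m_n)\ge\frac{wA^2}2\ge c\,\frac Dn=c\,\Psi_{\bar p}(n,d).\qquad\square$$

## References

Barrera, D. and Gobet, E. (2021). Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.

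Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS* 32.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators II.* Springer.

Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12.

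Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51.

Kohler, M. (2026). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. arXiv:2504.03405.

Kohler, M., Krzyżak, A. and Molinero Römer, V. (2026a). Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.

Kohler, M., Krzyżak, A. and Molinero Römer, V. (2026b). Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.

Kohler, M., Langer, S. and Reif, U. (2023). Estimation of a regression function on a manifold by fully connected deep neural networks. *J. Statist. Plann. Inference* 222.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.

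Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Rahimi, A. and Recht, B. (2008). Random features for large-scale kernel machines. *NeurIPS* 20.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.

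Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yao, Y., Rosasco, L. and Caponnetto, A. (2007). On early stopping in gradient descent learning. *Constr. Approx.* 26.

Zhou, J., Wang, P., Wagner, D., Lei, Y., Kloft, M. and Ying, Y. (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
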